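# How Far the Core Matrix Condition Goes: Exact Worst-Case Stability Thresholds for Overparameterized Linear TD

Claude

*Autonomous unpublished manuscript*

## Abstract

With overparameterized linear features, fitted value iteration converges whenever $g=\gamma\|W\|<1$, where the *core matrix* $W$ expresses next-state features through the features in the data. Xiao et al. (2022) state the same guarantee for temporal difference (TD) learning. We determine exactly how much of it holds. Let $\sigma_G$ and $\sigma_D$ be the values of $(\kappa-1)/(\kappa+1)$ at the condition numbers $\kappa$ of the feature Gram matrix and of the sampling weights. Batch TD with small steps converges on every problem with these parameters if and only if
$$g^2+\sigma_G^2\sigma_D^2<1 .$$
At or beyond this threshold, two data states suffice for divergence at every constant step size. Strictly beyond it, for $\|W\|=1$, so does a fully observed deterministic cycle. Below it, a single Lyapunov function proves convergence for TD, for Q-learning under the corresponding bound over all policies, and for smooth convex losses, with the loss curvature in place of the weights. A second exact threshold gives the residual that can be tolerated in the feature regularizer of Xiao et al. Finally, gradient corrections do not recover the TD solution: when GTD, GTD2 or TDC converge from zero, they reach the fixed point of residual minimization.

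## 1 Introduction

An overparameterized value function can satisfy every Bellman constraint in a data set, so the algorithm decides which solution is returned. Xiao et al. (2022) showed that TD and fitted value iteration (FVI) select the solution in the span of the observed features, while residual minimization (RM) selects another. Their Theorems 2 and 3 assert that both TD and FVI reach this solution when $\gamma\|W\|<1$. The condition is attractive because, like the solution itself, it does not involve how often each transition was sampled.

For TD the condition is not sufficient (Wu et al., 2025). The known replacements ask that the eigenvalues of the TD update be stable, which does not say how good the features or the data must be. Che et al. (2024) observe that orthonormal features with uniform sampling suffice, and report finding no other easily checked condition. It has therefore been unclear what a bound on the core matrix guarantees for TD.

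In this paper we answer this question exactly for batch updates with fixed linear features. Ill-conditioned features and unbalanced data are each harmless alone, and they reduce the admissible norm of $W$ only through the *product* $\sigma_G\sigma_D$. We first prove convergence below the threshold, by an argument that allows nonlinear backups and losses. We then construct matching counterexamples. In one of them TD converges on two transitions and diverges once one of them is duplicated. Next we characterize the limits of three gradient TD methods, a question that Xiao et al. left open. Last, we find the exact worst-case relation between their feature regularizer and the stability of TD.

## 2 Related work

The divergence of off-policy TD goes back to Baird (1995) and Tsitsiklis and Van Roy (1997). Sufficient conditions for stability have been placed on the sampling distribution (Kolter, 2011), the representation (Ghosh and Bellemare, 2020) and the tangent kernel (Achiam et al., 2019). Brandfonbrener and Bruna (2020) prove on-policy convergence for nonlinear models whose tangent kernel is well conditioned relative to the reversibility of the chain. Thomas (2022) studies the TD spectrum for random features.

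The closest works are Che et al. (2024) and Wu et al. (2025). The former shows that a sufficiently slow target network restores convergence under a norm bound on $W$. The latter gives necessary and sufficient spectral conditions for an individual problem and corrects earlier claims, including that of Xiao et al. We give the exact condition for a whole class of problems, in terms of three numbers and independently of the dimension.

Our tools have classical origins. The angle through which a positive definite matrix can turn a vector is controlled by the Kantorovich inequality. Applied to one factor at a time (Gustafson, 1968), it yields the more restrictive sufficient condition $g^2+\min(\sigma_G,\sigma_D)^2<1$. That a product of positive definite $2\times2$ matrices can produce a rotation is well known (Ballantine, 1967); it is the Wigner rotation of two Lorentz boosts. Our Lyapunov function follows the treatment of slope-restricted feedback in absolute stability theory (Zames and Falb, 1968). Section 5 uses the eigenvalue crossing argument for stability radii (Hinrichsen and Pritchard, 1986).

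## 3 Preliminaries

**Notation** We write $\|\cdot\|$ for the Euclidean and spectral norms, $M^\dagger$ for the pseudoinverse, and $v^*$ for the conjugate transpose. The *spread* of a positive definite matrix $Q$ is
$$\sigma(Q)=\frac{\lambda_{\max}(Q)-\lambda_{\min}(Q)}{\lambda_{\max}(Q)+\lambda_{\min}(Q)}\in[0,1).$$
For $c=2/(\lambda_{\max}+\lambda_{\min})$ we have $\|v-cQv\|\le\sigma(Q)\|v\|$. Squaring and applying the AM–GM inequality gives the Kantorovich inequality
$$v^*Qv\ \ge\ \sqrt{1-\sigma(Q)^2}\,\|v\|\,\|Qv\|. \tag{1}$$

**Data and features** We consider a Markov reward process with discount $\gamma\in(0,1)$ and value estimates $\phi(s)^\top\theta$, $\theta\in\mathbb R^d$. The data contain transitions from $k<d$ distinct states. The rows of $M\in\mathbb R^{k\times d}$ are the features of these states and are assumed linearly independent. The rows of $N$ are the empirical mean features of their successors, and $R$ lists their rewards. The positive diagonal matrix $D$ holds their weights, usually their empirical frequencies. Put
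$$G=MM^\top,\qquad W=NM^\dagger,\qquad g=\gamma\|W\|,\qquad \sigma_G=\sigma(G),\qquad\sigma_D=\sigma(D).$$

### 3.1 Batch TD

Starting from $\theta_0=0$, TD performs
$$\theta_{t+1}=\theta_t+\eta M^\top D\,\delta_t,\qquad \delta_t=R+\gamma N\theta_t-M\theta_t .$$
The iterates stay in the row space of $M$. Hence $\theta_t=M^\dagger y_t$ for the predictions $y_t=M\theta_t$, and
$$y_{t+1}=y_t+\eta\,GD\,(R+\gamma Wy_t-y_t). \tag{2}$$
When $I-\gamma W$ is invertible, the fixed point is $\theta_{\rm TD}=M^\dagger(I-\gamma W)^{-1}R$. The RM solution is $\theta_{\rm RM}=(M-\gamma N)^\dagger R$.

**Definition 1.** *TD is* stable *if every eigenvalue of $A=GD(I-\gamma W)$ has positive real part, and* unstable *otherwise.*

**Proposition 1.** *Suppose $g<1$.*

*(a) If TD is stable, it converges to $\theta_{\rm TD}$ for all small $\eta>0$.*

*(b) If TD is unstable, then for almost every $R$, every constant step size makes $\|\theta_t\|$ grow exponentially, and no sequence of positive step sizes gives convergence to $\theta_{\rm TD}$.*

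*(c) Up to positive scalings of $G$ and $D$, any $G\succ0$, $W$, $R$ and positive rational diagonal $D$ arise from data on a deterministic process with $\|\phi\|\le1$ and a representable value function.*

These scalings affect neither the spreads nor stability, so we may specify examples by their matrices.

## 4 Stability of Overparameterized TD

**Convergence below the threshold** We analyze a more general recursion than Eq. (2):
$$y_{t+1}=y_t+\eta\,G\,\nabla\Psi\big(T(y_t)-y_t\big). \tag{3}$$
This is the semi-gradient update for a backup $T:\mathbb R^k\to\mathbb R^k$ and a loss $\Psi$ on the vector of TD errors. We assume that $\Psi$ is convex and has the unique minimizer $0$, with $\Psi(0)=0$. We also assume that it is $L$-smooth and $\ell$-strongly convex, where $\ell=0$ is allowed. Let $\sigma_\Psi=(L-\ell)/(L+\ell)$, and let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $G$.

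**Theorem 1.** *Let $T$ be $g$-Lipschitz with $g<1$, and let $y^\star$ be its fixed point. Suppose that $0<2\eta\lambda_+L<1$ and*
$$\epsilon:=1-g^2-\frac{\sigma_G^2\sigma_\Psi^2}{1-2\eta\lambda_+L}>0 .$$
*Then $y_t\to y^\star$ from every initial point. If $\ell>0$, then $\|y_t-y^\star\|^2=O\big((1-\epsilon\eta\lambda_-\ell/3)^t\big)$.*

TD is the case $T(y)=R+\gamma Wy$ and $\Psi(\delta)=\frac12\delta^\top D\delta$, for which $\sigma_\Psi=\sigma_D$. So TD is stable whenever $g^2+\sigma_G^2\sigma_D^2<1$.

For Q-learning with finitely many actions, the backup is continuous and piecewise affine. Its linear parts are $\gamma W_\pi$, where $W_\pi$ is the core matrix of a deterministic policy $\pi$. The theorem then applies with $g=\gamma\max_\pi\|W_\pi\|$. It also covers the Huber loss, with $\sigma_\Psi=1$, and the $\tau$-expectile loss, with $\sigma_\Psi=|2\tau-1|$ under uniform weights.

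The product gives a real gain. Suppose $g=0.99$, and $G$ and $D$ have a common condition number $\kappa$. Passing to the $D$-weighted norm proves stability for $\kappa<1.02$, and using Eq. (1) on one factor proves it for $\kappa<1.32$. Theorem 1 proves it for $\kappa<2.20$.

**Divergence at the threshold** Our next result shows that nothing more is true, even if the weights and the whole spectrum of $G$ are known.

**Theorem 2.** *Fix $\gamma$, a number $g\in(0,1)$, a weight matrix $D$, and $k$ positive eigenvalues with spread $\sigma_G$. Suppose $g^2+\sigma_G^2\sigma_D^2\ge1$. Then there are a Gram matrix $G$ with these eigenvalues and a core matrix with $\gamma\|W\|=g$ for which TD is unstable.*

Thus $g<1$ guarantees stability for all features only when the weights are exactly uniform. As an example, take $\gamma=0.99$ and
$$G=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad W=\frac1{61}\begin{bmatrix}60&11\\-11&60\end{bmatrix},\qquad\|W\|=1 .$$
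If each of the two transitions occurs once, TD is stable by Theorem 1. If the first occurs twice, then $D=\mathrm{diag}(2,1)/3$ and $3\operatorname{tr}A=6-0.99\cdot371/61<0$, so TD is unstable. The duplicate changes neither $W$ nor $\theta_{\rm TD}$.

### 4.1 Fully Observed Chains

One might suspect that such examples depend on extrapolating to unseen successors. Suppose instead that every successor is a data state. Then $W=\hat P$ is the empirical transition matrix.

**Corollary 1.** *Suppose $W=\hat P$ has a strictly positive stationary distribution, with diagonal matrix $D_\pi$. If*
$$\gamma^2+\sigma\big(D_\pi^{1/2}GD_\pi^{1/2}\big)^2\,\sigma\big(DD_\pi^{-1}\big)^2<1,$$
*then TD converges to $\theta_{\rm TD}$ for all small $\eta>0$.*

The first spread is that of the on-policy feature covariance on the row space of $M$. The second measures how far off-policy the data are. The condition remains sharp in this restricted setting.

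**Theorem 3.** *Let $\gamma,\sigma_1,\sigma_2\in(0,1)$ satisfy $\gamma^2+\sigma_1^2\sigma_2^2>1$. There is a deterministic cycle, with a data set containing all its states and with $\sigma_G\le\sigma_1$ and $\sigma_D\le\sigma_2$, on which TD is unstable.*

Here $W$ is a permutation matrix and the stationary distribution is uniform. Every value function is representable and the transitions are known exactly.

### 4.2 Gradient TD Changes the Solution

Gradient corrections are the usual response to divergence (Sutton et al., 2008; 2009). Write $Z=M-\gamma N$. With an auxiliary vector $w$ and a second step size $\eta'$, the batch updates are as follows.

| Method | $\theta_{t+1}-\theta_t$ | $w_{t+1}-w_t$ |
|---|---|---|
| GTD | $\eta Z^\top DMw_t$ | $\eta'(M^\top D\delta_t-w_t)$ |
| GTD2 | $\eta Z^\top DMw_t$ | $\eta'M^\top D(\delta_t-Mw_t)$ |
| TDC | $\eta(M^\top D\delta_t-\gamma N^\top DMw_t)$ | $\eta'M^\top D(\delta_t-Mw_t)$ |

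**Proposition 2.** *Suppose $I-\gamma W$ is invertible and $\theta_0=w_0=0$. For each method and any constant $\eta,\eta'>0$, if $(\theta_t,w_t)$ converges, its limit is $(\theta_{\rm RM},0)$.*

For TDC this holds however slowly the correction is learned, although $\eta'=0$ gives plain TD. Beyond the threshold, $\theta_{\rm TD}$ can still be reached by making the weights uniform, by FVI, or by a slow target network. These three gradient methods reach it only if it coincides with $\theta_{\rm RM}$.

## 5 What the Feature Regularizer Guarantees

Xiao et al. propose the penalty $\|\beta I-M^\top DM\|$ as a proxy for $\|W\|$. It also affects TD directly. If the covariance is exactly white on the row space of $M$, then $GD=\beta I$ and TD is a damped form of FVI. We ask how large a residual can be tolerated.

The covariance vanishes off the row space, so we measure the penalty on that space, relative to its best scale. With $\Pi_M=M^\dagger M$, define
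$$\varrho=\min_{\beta>0}\frac{\|\beta\Pi_M-M^\top DM\|}{\beta}=\sigma\big(D^{1/2}GD^{1/2}\big).$$

**Theorem 4.** *Fix $\gamma$, numbers $g\in(0,1)$ and $\varrho\in[0,1)$, and a $k\times k$ weight matrix $D$ with $k\ge2$ and condition number $\kappa$. TD is stable for all $G$ with residual $\varrho$ and all $W$ with $\gamma\|W\|\le g$ if and only if*
$$g^2\left(1+\varrho^2\,\frac{(\kappa-1)^2}{4\kappa}\right)<1. \tag{4}$$

For fixed $g$, the tolerable residual shrinks like $\kappa^{-1/2}$, so no positive residual is safe for all data distributions. At $g=0.99$ and $\kappa=100$, it must be below about $0.029$.

## 6 Conclusion

A bound on the core matrix stabilizes overparameterized batch TD only up to the threshold $g^2+\sigma_G^2\sigma_D^2=1$. The threshold is attained by two data states and approached by fully observed cycles. Our statements concern fixed features and fixed weights, and the lower bounds concern the TD update rather than all algorithms. We do not claim that the step size range or the rate in Theorem 1 is optimal. The exact threshold for weights that change during training remains open.

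# Appendix

## A Proofs

### A.1 Proof of Proposition 1

*Proof.* The error $e_t=y_t-(I-\gamma W)^{-1}R$ obeys $e_{t+1}=(I-\eta A)e_t$. If TD is stable, the spectral radius of $I-\eta A$ is below one for small $\eta$. This proves (a).

For (b), note that $A$ is invertible. So it has an eigenvalue $\lambda\ne0$ with $\operatorname{Re}\lambda\le0$, and $|1-\eta\lambda|>1$ for every $\eta>0$. Let $z$ be a corresponding left eigenvector. For step sizes $\eta_j$,
$$|z^\top e_t|=|z^\top e_0|\prod_{j<t}|1-\eta_j\lambda| .$$
Moreover $z^\top e_0=-z^\top(I-\gamma W)^{-1}R$ is nonzero for $R$ outside a proper subspace. Both claims follow.

For (c), let state $x_i$ have reward $R_i$ and move to its own absorbing state $x_i'$, whose reward is zero. Take $d=2k$ and
$$M=c\,[\,G^{1/2},\ 0\,],\qquad N=c\,[\,WG^{1/2},\ I\,],$$
with $c>0$ small. Then $MM^\top=c^2G$ and $NM^\dagger=W$. The $2k$ feature vectors form a basis, so the value function is representable. Repeat the transition from $x_i$ in proportion to $D_{ii}$. □

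### A.2 Proof of Theorem 1

We use the following standard facts about an $L$-smooth, $\ell$-strongly convex function with minimum value zero (Nesterov, 2004, Section 2.1). Let $u=\nabla\Psi(\delta)$, $\Delta u=\nabla\Psi(\delta+h)-u$ and $c=2/(L+\ell)$. Then
$$\Psi(\delta+h)\le\Psi(\delta)+\langle u,h\rangle+\tfrac L2\|h\|^2,\qquad \|h-c\,\Delta u\|\le\sigma_\Psi\|h\|, \tag{5}$$
$$\frac{\|u\|^2}{2L}\le\Psi(\delta),\qquad\text{and, if }\ell>0,\qquad\Psi(\delta)\le\frac{\|u\|^2}{2\ell}. \tag{6}$$

*Proof.* Let $\bar\lambda=2\lambda_-\lambda_+/(\lambda_-+\lambda_+)$ and $E=G-\bar\lambda I$. Since $|1-\bar\lambda/\lambda|\le\sigma_G$ for $\lambda\in[\lambda_-,\lambda_+]$, every vector $u$ satisfies
$$\|Eu\|\le\sigma_G\|Gu\|. \tag{7}$$
Write $\sigma=\sigma_G\sigma_\Psi<1$ and define
$$V(\delta)=\bar\lambda\,\Psi(\delta)+\tfrac c2\,u^\top Eu,\qquad u=\nabla\Psi(\delta).$$

We first show that $V$ is positive, although $E$ may be indefinite. We have $\bar\lambda=(1+\sigma_G)\lambda_-$, $E\succeq-\sigma_G\lambda_-I$ and $c=(1+\sigma_\Psi)/L$. So Eq. (6) gives
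$$V(\delta)\ge\frac{\lambda_-}{2L}\big[(1+\sigma_G)-(1+\sigma_\Psi)\sigma_G\big]\|u\|^2=\frac{\lambda_-(1-\sigma)}{2L}\|u\|^2. \tag{8}$$

Now consider one step of Eq. (3). Put $\delta_t=T(y_t)-y_t$, $u_t=\nabla\Psi(\delta_t)$ and $V_t=V(\delta_t)$, and set
$$p=y_{t+1}-y_t=\eta Gu_t,\qquad h=\delta_{t+1}-\delta_t,\qquad\Delta u=u_{t+1}-u_t.$$
By the first inequality in Eq. (5),
$$V_{t+1}-V_t\le\bar\lambda\langle u_t,h\rangle+c\langle\Delta u,Eu_t\rangle+\tfrac{\bar\lambda L}2\|h\|^2+\tfrac c2\Delta u^\top E\,\Delta u .$$
The first two terms on the right equal
$$\langle h,Gu_t\rangle-\langle h-c\,\Delta u,\;Eu_t\rangle .$$
This is where the product of spreads enters. By Eqs. (5) and (7), the second inner product has absolute value at most $\sigma\|h\|\|Gu_t\|$.

The remaining two terms sum to at most $\lambda_+L\|h\|^2$, because $E\preceq(\lambda_+-\bar\lambda)I$, $\|\Delta u\|\le L\|h\|$ and $cL\le2$. Multiplying by $2\eta$ gives
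$$
\begin{aligned}
2\eta(V_{t+1}-V_t)&\le2\langle h,p\rangle+2\sigma\|h\|\|p\|+2\eta\lambda_+L\|h\|^2\\
&=\|h+p\|^2-\|p\|^2-(1-2\eta\lambda_+L)\|h\|^2+2\sigma\|h\|\|p\|\\
&\le\|h+p\|^2-\Big(1-\frac{\sigma^2}{1-2\eta\lambda_+L}\Big)\|p\|^2,
\end{aligned}
$$
where the last step maximizes over $\|h\|$ in the final two terms. Since $h+p=T(y_{t+1})-T(y_t)$ has norm at most $g\|p\|$, we obtain
$$V_{t+1}\le V_t-\tfrac{\epsilon\eta}2\|Gu_t\|^2. \tag{9}$$

Eqs. (8) and (9) imply $u_t\to0$. For $\|\delta\|\ge r>0$, convexity gives
$$\|\nabla\Psi(\delta)\|\ge\frac{\Psi(\delta)}{\|\delta\|}\ge\min_{\|x\|=r}\frac{\Psi(x)}r>0 .$$
Hence $\delta_t\to0$, and $\|y_t-y^\star\|\le\|\delta_t\|/(1-g)\to0$.

If $\ell>0$, use Eq. (6) with $\bar\lambda\le2\lambda_-$, $c\le1/\ell$ and $E\preceq G$ to get
$$V_t\le\frac{\lambda_-}{\ell}\|u_t\|^2+\frac1{2\ell}u_t^\top Gu_t\le\frac3{2\lambda_-\ell}\|Gu_t\|^2 .$$
Eq. (9) then gives $V_{t+1}\le(1-\epsilon\eta\lambda_-\ell/3)V_t$. The rate follows from Eq. (8) and $\|\delta_t\|\le\|u_t\|/\ell$. □

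### A.3 Proof of Theorem 2

**Lemma 1.** *Let $X$ be a real $2\times2$ matrix with positive trace and determinant. Put $\chi=|X_{12}-X_{21}|/\operatorname{tr}X$. If $0<g<1$ and $g^2(1+\chi^2)\ge1$, there is a rotation $O$ such that $X(I-gO)$ has an eigenvalue with nonpositive real part. If the inequality is strict, the real part can be taken negative.*

*Proof.* For the rotation by an angle $\alpha$,
$$\operatorname{tr}(XO)=\operatorname{tr}X\cos\alpha+(X_{12}-X_{21})\sin\alpha .$$
Choose $\alpha$ to maximize this expression. Then $\operatorname{tr}X(I-gO)=\big(1-g\sqrt{1+\chi^2}\big)\operatorname{tr}X$, and the trace is the sum of the real parts of the eigenvalues. □

*Proof of Theorem 2.* Let $\sigma=\sigma_G\sigma_D$, which is positive because $g<1$. Order the states so that the first two have the largest and smallest weights. The leading block of $D$ is then proportional to $\mathrm{diag}(1+\sigma_D,1-\sigma_D)$.

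Let $G$ be block diagonal, with leading block
$$\frac{\lambda_++\lambda_-}{2}\begin{bmatrix}1+\sigma_G\cos\vartheta&\sigma_G\sin\vartheta\\\sigma_G\sin\vartheta&1-\sigma_G\cos\vartheta\end{bmatrix},\qquad\cos\vartheta=-\sigma .$$
This block has eigenvalues $\lambda_\pm$. Place the other prescribed eigenvalues on the rest of the diagonal.

Up to a common positive factor, the leading block $X$ of $GD$ has
$$\operatorname{tr}X=2(1-\sigma^2),\qquad|X_{12}-X_{21}|=2\sigma\sqrt{1-\sigma^2}.$$
Thus $1+\chi^2=1/(1-\sigma^2)$, and the hypothesis of Lemma 1 is exactly $g^2+\sigma^2\ge1$. Take $W=(g/\gamma)O$ on the leading block and zero elsewhere. □

### A.4 Proof of Corollary 1 and Theorem 3

*Proof of Corollary 1.* In the coordinates $D_\pi^{1/2}y$, Eq. (2) keeps its form, with $G$, $D$ and $W$ replaced by
$$D_\pi^{1/2}GD_\pi^{1/2},\qquad DD_\pi^{-1},\qquad D_\pi^{1/2}\hat PD_\pi^{-1/2}.$$
The last matrix has norm at most one, by Jensen's inequality and stationarity. Apply Theorem 1 with $g=\gamma$. □

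*Proof of Theorem 3.* We spread an unstable eigenvector of the two-state example along a long cycle, and then choose $G$ to make the result an exact eigenvector.

*Step 1: two states.* Choose $\sigma_1'<\sigma_1$ and a rational $\sigma_2'\le\sigma_2$, both positive, with $\gamma^2+(\sigma_1'\sigma_2')^2>1$. Appendix A.3, with $g=\gamma$, gives a matrix $G_0$ of spread $\sigma_1'$, a rational $D_0=\mathrm{diag}(d_1,d_2)$ of spread $\sigma_2'$, and a rotation $O$. It also gives a unit vector $y\in\mathbb C^2$ with
$$G_0D_0(I-\gamma O)y=\lambda y,\qquad\operatorname{Re}\lambda<0 .$$
Put $y'=Oy$ and $u=D_0(y-\gamma y')$, so that $G_0u=\lambda y$. Then $y^*u=\lambda\,y^*G_0^{-1}y$. Together with Eq. (1), this yields
$$\operatorname{Re}(y^*u)<0,\qquad|y^*u|^2>(1-\sigma_1^2)\|u\|^2. \tag{10}$$

These strict inequalities survive small perturbations of the unit vectors $y,y'$, with $u$ defined by the same formula. We may therefore assume that all four coordinates are nonzero and that $|y_1'|\ne|y_1|$. After relabeling, the ratios $m_a=y_a'/y_a$ satisfy $|m_1|>1>|m_2|>0$.

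*Step 2: a bounded sequence.* Set $Y_1=1$. Give index $j$ the class $a(j)=1$ if $|Y_j|\le1$ and $a(j)=2$ otherwise, and put $Y_{j+1}=m_{a(j)}Y_j$. By induction, $|m_2|\le|Y_j|\le|m_1|$ for all $j$.

Let $p_a^{(n)}$ be the fraction of $\sum_{j\le n}|Y_j|^2$ that comes from class $a$. Telescoping gives
$$\sum_{a=1}^2p_a^{(n)}\big(|m_a|^2-1\big)=\frac{|Y_{n+1}|^2-1}{\sum_{j\le n}|Y_j|^2}\longrightarrow0 .$$
The linear system $p_1+p_2=1$, $\sum_ap_a(|m_a|^2-1)=0$ is nonsingular. Its solution is $p_a=|y_a|^2$, because $\|y\|=\|y'\|=1$. Hence $p_a^{(n)}\to|y_a|^2$.

*Step 3: the cycle.* Take $k=4n$ states and $(Pf)_j=f_{j+1}$, with indices modulo $k$. Let $D_{jj}=d_{a(j)}$ for $j\le n$, extended with period $n$. The subspace
$$\mathcal V=\{f\in\mathbb C^{k}:f_{j+n}=\mathrm i f_j\text{ for all }j\}$$
is invariant under $P$ and $D$. It is orthogonal to its complex conjugate, since the two are different eigenspaces of the unitary matrix $P^n$.

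Let $f\in\mathcal V$ satisfy $f_j=Y_j$ for $j\le n$, and put $U=D(I-\gamma P)f\in\mathcal V$. For $j<n$ we have $U_j=(u_{a(j)}/y_{a(j)})Y_j$, and $U_n$ is bounded uniformly in $n$. By Step 2,
$$\frac{f^*U}{\|f\|^2}\to y^*u,\qquad\frac{\|U\|^2}{\|f\|^2}\to\|u\|^2 .$$
Fix $n$ large, and put $\lambda'=f^*U/\|f\|^2$ and $r=\lambda'f-U$. By Eq. (10), $\operatorname{Re}\lambda'<0$ and $\|r\|\le\sigma_1\|U\|$. Since $\lambda'f$ is the orthogonal projection of $U$ onto $f$, the number $U^*r=-\|r\|^2$ is real.

*Step 4: the features.* If $r=0$, put $H=0$. Otherwise $U$ and $r\|U\|/\|r\|$ are distinct vectors of equal norm with a real inner product, so a Householder reflection of $\mathcal V$ exchanges them. Let $H$ be $\|r\|/\|U\|$ times this reflection on $\mathcal V$, and zero on $\mathcal V^\perp$. In either case $H$ is Hermitian, $\|H\|\le\sigma_1$ and $HU=r$.

The matrix $G=I+H+\overline H$ is real and symmetric. Since $H$ and $\overline H$ act on orthogonal subspaces, its spectrum lies in $[1-\sigma_1,1+\sigma_1]$. Moreover,
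$$GD(I-\gamma P)f=GU=U+r=\lambda'f .$$
Take $M=c\,[\,G^{1/2},\ 0\,]$ with $c>0$ small, and repeat each transition in proportion to $D_{jj}$. Then $N=PM$ and $W=P$, and TD is unstable. □

### A.5 Proof of Proposition 2

*Proof.* For all three methods, $w_t$ stays in the row space of $M$, and
$$\theta_{t+1}-\theta_t=\eta Z^\top DMw_t+b\,(w_{t+1}-w_t). \tag{11}$$
Here $b=0$ for GTD and GTD2, and $b=\eta/\eta'$ for TDC. Hence $\theta_t-bw_t$ lies in the row space of $Z$ for all $t$.

Suppose the iterates converge to $(\theta,w)$. Eq. (11) gives $Z^\top DMw=0$. Since $ZM^\dagger=I-\gamma W$ is invertible, $Z$ has full row rank. So $Mw=0$, and therefore $w=0$. The update for $w$ now gives $M^\top D(R-Z\theta)=0$, that is, $Z\theta=R$. As $\theta$ lies in the row space of $Z$, it equals $Z^\dagger R$. □

### A.6 Proof of Theorem 4

**Lemma 2.** *Let $Q\succ0$ have spread $\tau$. Let $v,w$ be nonzero complex vectors such that $v^*w$ is real and at least $\sqrt{1-\varrho^2}\|v\|\|w\|$. Put $J=\operatorname{Im}(v^*Qw)$ and $K=(v^*Qv)(w^*Qw)$. Then*
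$$J^2\le\frac{\varrho^2\tau^2}{1-\tau^2}\,(K-J^2).$$

*Proof.* Normalize $v$ and $w$, and write $v^*w=\cos\alpha$ with $0\le\sin\alpha\le\varrho$. If $\alpha=0$, then $J=0$. Otherwise the unit vectors $b_1,b_2$ along $v+w$ and $w-v$ are orthogonal, and
$$v=\cos\tfrac\alpha2\,b_1-\sin\tfrac\alpha2\,b_2,\qquad w=\cos\tfrac\alpha2\,b_1+\sin\tfrac\alpha2\,b_2 .$$
The compression of $Q$ to their span has spread at most $\tau$. After rescaling $Q$, it has the form
$$\begin{bmatrix}1+z&\xi\\\bar\xi&1-z\end{bmatrix},\qquad z\in\mathbb R,\quad z^2+|\xi|^2\le\tau^2 .$$
Direct computation gives
$$J=\sin\alpha\,\operatorname{Im}\xi,\qquad K-J^2=(1+z\cos\alpha)^2-|\xi|^2\sin^2\alpha .$$
We also have the identity
$$\tau^2(1+z\cos\alpha)^2-(\tau^2-z^2)(1-\tau^2\cos^2\alpha)=(z+\tau^2\cos\alpha)^2 .$$
It implies $\tau^2(1+z\cos\alpha)^2\ge|\xi|^2(1-\tau^2\cos^2\alpha)$, and hence $\tau^2(K-J^2)\ge(1-\tau^2)|\xi|^2$. Combine this with $J^2\le\varrho^2|\xi|^2$. □

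*Proof of Theorem 4.* Write $S=D^{1/2}GD^{1/2}$ and
$$\nu=\varrho^2\frac{(\kappa-1)^2}{4\kappa}=\frac{\varrho^2\sigma_D^2}{1-\sigma_D^2}.$$

Suppose that TD is unstable for some $G$ with residual $\varrho$ and some $W$ with $\gamma\|W\|\le g$. The matrices $GD(I-s\gamma W)$, for $s\in[0,1]$, are invertible. At $s=0$ their eigenvalues are those of $S$, hence positive. By continuity, one of these matrices has an eigenvalue $\mathrm i\omega$ with real $\omega\ne0$. Let $y$ be its eigenvector and put $x=(I-s\gamma W)y$, so that $GDx=\mathrm i\omega y$.

From $\|y-x\|\le g\|y\|$ we get
$$2\operatorname{Re}(x^*y)\ge\|x\|^2+(1-g^2)\|y\|^2\ge2\sqrt{1-g^2}\,\|x\|\|y\| .$$
Therefore
$$|\operatorname{Im}(x^*GDx)|\ge\sqrt{1-g^2}\,\|x\|\,\|GDx\|. \tag{12}$$
Apply Lemma 2 with $Q=D^{-1}$, $v=D^{1/2}x$ and $w=Sv$. Its hypothesis holds by Eq. (1) for $S$. With these choices $J=\operatorname{Im}(x^*GDx)$ and $K=\|x\|^2\|GDx\|^2>0$, so Eq. (12) reads $J^2\ge(1-g^2)K$. Thus
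$$(1-g^2)K\le J^2\le\nu(K-J^2)\le\nu g^2K .$$
This gives $g^2(1+\nu)\ge1$, so Eq. (4) is sufficient for stability.

Conversely, suppose $g^2(1+\nu)\ge1$. Order the states so that the first two have the extreme weights, and take
$$S=\begin{bmatrix}1&\varrho\\\varrho&1\end{bmatrix}\oplus I_{k-2},\qquad G=D^{-1/2}SD^{-1/2}.$$
The residual is $\sigma(S)=\varrho$. The leading block of $GD=D^{-1/2}SD^{1/2}$ has unit diagonal and off-diagonal entries $\varrho\kappa^{\pm1/2}$. So $\chi^2=\nu$ in Lemma 1. Taking $W=(g/\gamma)O$ on this block and zero elsewhere makes TD unstable. □
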